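# Communication hiding BiCGStab of arbitrary pipeline depth with the classic residual gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipelined BiCGStab overlaps each global reduction with one matrix-vector product. Its auxiliary recurrences amplify rounding errors in the gap between the true and the recursive residual. We show that this amplification can be removed at every pipeline depth.

For any $L$ we construct a transpose-free variant in which each reduction overlaps $L$ products and the long vectors obey the recurrences of classic BiCGStab. It needs $L+1$ extra products in total. In floating point arithmetic its residual gap is a plain sum of local rounding errors, with a bound in which $L$ does not appear. In exact arithmetic its residuals are those of BiCGStab multiplied by a fixed polynomial in $A$, which can always be chosen with norm below 3. The local minimization uses a sketched inner product, or the Euclidean one at the cost of $O(L)$ extra vectors.

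We also compare the two pipelines when the initial auxiliary data contain an error and the arithmetic is otherwise exact. For diagonalizable matrices and a Gaussian shadow residual, the following holds with high probability and up to polynomial factors until the Krylov space is exhausted. The true residual of the existing method, unless it breaks down, grows like the inverse square of the GMRES eigenvalue bound. The new method satisfies that bound with a delay of $L$ iterations, provided its start-up and stabilizing polynomials are kept bounded on the spectrum. Convergence with rounding errors in every step is not proved.

## 1 Introduction

Large sparse unsymmetric systems $Ax=b$ are commonly solved by BiCGStab [21], which needs little storage and no products with $A^T$. On distributed memory machines its running time is often dominated by dot products, since each of them waits for a global reduction. Pipelined methods hide this latency behind products with $A$. Pipelines of arbitrary depth exist for GMRES [8] and CG [5]. The pipelined methods of BiCGStab type that we know of [6, 7, 12] overlap a reduction with a fixed small number of products. The $s$-step variant [2] reduces the number of reductions instead, and pays with additional products and vectors.

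Cools [4] analyzed the rounding errors in the pipelined method p-BiCGStab of [6]. In classic BiCGStab the residual gap is a sum of local errors. In p-BiCGStab these errors are multiplied by propagation matrices built from products of the recurrence coefficients. The experiments in [4] show a loss of several digits, after which the true residual often rises again. The remedy proposed there is residual replacement, triggered by a heuristic criterion. For CG, another remedy recomputes auxiliary vectors with a second product in every iteration [3].

This leaves open whether hiding communication in BiCGStab requires error propagation at all, and whether more than one product can be hidden per reduction. We prove three results.

1. **Any depth, without propagation** (Theorem 3 and Corollary 4). For every nonsingular $A$ and every $L$, a variant that we call dl-BiCGStab overlaps each reduction with $L$ products. It has two products per iteration and the residual gap bound of the classic method. With a sketched local minimization it has no auxiliary recurrences on long vectors. The price is that its residuals carry a fixed polynomial factor $T(A)$ of degree $L$.

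2. **Divergence of p-BiCGStab** (Theorems 2 and 7a). That method is BiCGStab applied to a singular matrix. One generic small error in its first auxiliary vector, followed by exact arithmetic, makes the true residual grow at the square of the optimal convergence rate, unless the method breaks down first. We prove this for positive definite systems with the default shadow residual, and for diagonalizable systems with a Gaussian one.

3. **Robustness of dl-BiCGStab** (Theorem 7b). In the diagonalizable Gaussian setting, with bounded start-up and stabilizing polynomials, an error of any size in the initial auxiliary data delays the convergence bound by $L$ iterations.

The construction borders $A$ with a short *delay line*. The result of each reduction enters at one end, and the recurrence coefficients are read from the other end. The unmodified algorithm, applied to the bordered matrix, then does not need a reduction until $L$ products later.

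Several ingredients come from earlier work. Vectors of the form $T(A)v$ that run ahead of a Krylov basis are the basis of deep pipelines [5, 8]. There the iterate is attached to the lagging vectors, whereas we attach it to the leading ones. The scalar recurrences are a form of the modified moment algorithm [9, 15], and the idea resembles dead time compensation in control [17]. Sketched inner products are taken from randomized Krylov methods [1]. Random shadow residuals are known to exclude exact breakdown [13, 22] and have been studied statistically [19]. Section 4 proves the quantitative estimate that we need.

Section 2 treats classic and pipelined BiCGStab. Section 3 introduces and analyzes the new method. Section 4 compares the two pipelines after an error, and Section 5 concludes.

## 2 Stability analysis of classic and pipelined BiCGStab

Throughout, $A\in\mathbb R^{N\times N}$ is nonsingular and scaled so that $\|A\|=1$ in the Euclidean norm. We write $\kappa=\|A^{-1}\|$ and denote the spectrum by $\Lambda$. For polynomials we put

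$$\|f\|_\Lambda=\max_{\lambda\in\Lambda}|f(\lambda)|,\qquad M_k=\min\{\|f\|_\Lambda:\ \deg f\le k,\ f(0)=1\}.$$

The number $M_k$ is the usual eigenvalue bound for $k$ steps of GMRES. It is attained by a real polynomial. The *grade* of $v$ is the dimension of $\operatorname{span}\{v,Av,A^2v,\dots\}$.

### 2.1 The classic method and its residual gap

We state BiCGStab for a matrix $\mathcal A$, a linear form $\ell$ and a symmetric bilinear form $\langle\cdot,\cdot\rangle$.

**Algorithm 1 (BiCGStab).** Set $p_0=r_0$. For $i=0,1,\dots$ compute

$$
\begin{aligned}
&s_i=\mathcal Ap_i, &&\alpha_i=\ell(r_i)/\ell(s_i), &&q_i=r_i-\alpha_is_i,\\
&y_i=\mathcal Aq_i, &&\omega_i=\langle q_i,y_i\rangle/\langle y_i,y_i\rangle, &&r_{i+1}=q_i-\omega_iy_i,\\
&x_{i+1}=(x_i+\alpha_ip_i)+\omega_iq_i,\quad &&\beta_{i+1}=\frac{\alpha_i}{\omega_i}\frac{\ell(r_{i+1})}{\ell(r_i)},\quad &&p_{i+1}=r_{i+1}+\beta_{i+1}(p_i-\omega_is_i).
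\end{aligned}
$$

The classic method has $\mathcal A=A$, the Euclidean inner product, and $\ell(v)=g^Tv$ for a shadow residual $g$. A *breakdown* is a division by zero.

We use the following standard facts [11, 21]. They hold for any nonzero values $\omega_i$, and $\mathcal A$ need not be invertible. Put $\mathcal L(f)=\ell(f(\mathcal A)r_0)$. If $k$ iterations are completed without breakdown, then

$$r_k=Q_k(\mathcal A)P_k(\mathcal A)r_0,\qquad Q_k(\lambda)=\prod_{i<k}(1-\omega_i\lambda),\tag{1}$$

where the BiCG polynomial $P_k$ has degree $k$ and satisfies

$$P_k(0)=1,\qquad \mathcal L(\lambda^aP_k)=0\quad(0\le a<k).\tag{2}$$

The $\alpha_i$, $\beta_i$ and $P_i$ depend only on $\mathcal L$. Define the Hankel determinants

$$D_k^{(j)}=\det\big[\mathcal L(\lambda^{a+c+j})\big]_{0\le a,c<k}.$$

If the $\omega_i$ are nonzero and $D_i^{(0)}D_i^{(1)}\ne0$ for $i\le k$, then the first $k$ iterations do not break down.

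For rounding errors we use the standard model with unit roundoff $\epsilon\le1/10$. As in [4], we assume $\|\mathrm{fl}(Av)-Av\|\le\mu\sqrt N\,\|v\|\,\epsilon$, where $\mu$ bounds the number of nonzeros per row. The next lemma is the classical argument [4, 10]. What matters here is that it uses no property of the scalars.

**Lemma 1.** *Run the vector recurrences of Algorithm 1 with $\mathcal A=A$ in floating point arithmetic, with arbitrary scalars $\alpha_i,\beta_i,\omega_i$. Let $X$ bound the norms of the computed $x_i$ and $x_i+\alpha_ip_i$, and let $R$ bound those of $r_i$ and $q_i$. Then the gap $\Delta_i=b-Ax_i-r_i$ satisfies*

$$\|\Delta_k\|\le\|\Delta_0\|+c\,k\,\epsilon\,\big((1+\mu\sqrt N)X+R\big)\tag{3}$$

*with an absolute constant $c$.*

*Proof.* Let $\delta^s_i,\delta^y_i,\delta^q_i,\delta^r_i,\delta^x_i$ be the local errors committed in forming $s_i,y_i,q_i,r_{i+1},x_{i+1}$. Substitution gives

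$$\Delta_{i+1}=\Delta_i+\alpha_i\delta_i^s+\omega_i\delta_i^y-\delta_i^q-\delta_i^r-A\delta_i^x.$$

Up to rounding, $\alpha_ip_i$ and $\omega_iq_i$ are differences of two vectors of norm at most $X$, so their norms are at most $3X$. In the same way $\|\alpha_is_i\|,\|\omega_iy_i\|\le3R$. Each of the five error terms is therefore $O\big(\epsilon((1+\mu\sqrt N)X+R)\big)$. ∎

### 2.2 Pipelined BiCGStab is BiCGStab for a singular matrix

Without preconditioner, p-BiCGStab [4, Algorithm 2] starts from $w_0=Ar_0$ and $\beta_0=0$. It updates $p_i,q_i,r_i,x_i$ as in Algorithm 1, but obtains $s_i$ and $y_i$ from

$$
\begin{aligned}
s_i&=w_i+\beta_i(s_{i-1}-\omega_{i-1}z_{i-1}), & z_i&=Aw_i+\beta_i(z_{i-1}-\omega_{i-1}Az_{i-1}),\\
y_i&=w_i-\alpha_iz_i, & w_{i+1}&=y_i-\omega_i(Aw_i-\alpha_iAz_i).
\end{aligned}
$$

Its scalars are algebraically those of Algorithm 1.

Suppose that the first product is computed with an error, which we write as

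$$w_0=Ar_0-Ad,\tag{4}$$

and that all later operations are exact. By induction $z_i=As_i$. Hence the pairs $(r_i,w_i)$, $(p_i,s_i)$ and $(q_i,y_i)$ are the vectors of Algorithm 1 for the singular matrix

$$\tilde A(r,w)=(w,Aw),$$

with both forms acting on the first component.

Put $v=r_0-d$. Then $(r_0,w_0)=(v,Av)+(d,0)$, and $\tilde A(d,0)=0$. The first component of $f(\tilde A)(r_0,w_0)$ is thus $f(A)v+f(0)d$, and

$$\mathcal L(f)=\mathcal L_v(f)+\tau f(0),\qquad \mathcal L_v(f)=g^Tf(A)v,\qquad \tau=g^Td.$$

The error has created an eigenvalue at the origin, with weight $\tau$.

We now compute $g^Tx_k$, by the identity that underlies BiCG estimates of bilinear forms [20]. The vector $x_k-x_0$ is the first component of $\varphi(\tilde A)(r_0,w_0)$, where

$$\varphi=\frac{1-Q_kP_k}{\lambda}=\psi+P_k\,\frac{1-Q_k}{\lambda},\qquad \psi=\frac{1-P_k}{\lambda}.$$

By (2), $g^T(x_k-x_0)=\mathcal L(\varphi)=\mathcal L(\psi)$. Let

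$$H=\big[\mathcal L_v(\lambda^{a+c+1})\big]_{0\le a,c<k},\qquad m=\big[\mathcal L_v(\lambda^a)\big]_{0\le a<k},$$

and let $\mathbf e_0$ be the first unit vector. Condition (2) says that $H$ maps the coefficient vector of $\psi$ to $m+\tau\mathbf e_0$. If $H$ is invertible, it follows that

$$g^T(x_k-x_0)=(m+\tau\mathbf e_0)^TH^{-1}(m+\tau\mathbf e_0).\tag{5}$$

This formula does not involve the $\omega_i$.

### 2.3 Divergence after a single error

**Theorem 2.** *Let $A$ be symmetric positive definite and $g=r_0$. Assume that $\|d\|$ is smaller than the norm of every nonzero projection of $r_0$ onto an eigenspace, and that $\varepsilon_0=|r_0^Td|/\|r_0\|^2>0$. Run p-BiCGStab from (4) in exact arithmetic. Let $k\ge1$ be at most the grade of $r_0$, and suppose that $k$ iterations are completed without breakdown. If $M_{k-1}\le\varepsilon_0/(6\sqrt\kappa)$, then*

$$\frac{\|b-Ax_k\|}{\|r_0\|}\ \ge\ \frac{\varepsilon_0^2}{8\kappa M_{k-1}^2}\ \ge\ \frac{\varepsilon_0^2}{32\kappa}\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^{2(k-1)}.$$

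*Proof.* Let $\Pi_\lambda$ be the spectral projectors of $A$. The functional $\mathcal L_v$ is integration against the weights $(\Pi_\lambda r_0)^T\Pi_\lambda(r_0-d)$. These are positive when $\Pi_\lambda r_0\neq0$, vanish otherwise, and sum to at most $2\|r_0\|^2$. Hence $H$ is positive definite. With maxima taken over $\deg f<k$,

$$\mathbf e_0^TH^{-1}\mathbf e_0=\max_f\frac{f(0)^2}{\mathcal L_v(\lambda f^2)}\ge\frac1{2M_{k-1}^2\|r_0\|^2},$$

$$m^TH^{-1}m=\max_f\frac{\mathcal L_v(f)^2}{\mathcal L_v(\lambda f^2)}\le\mathcal L_v(1/\lambda)\le2\kappa\|r_0\|^2.$$

Put $Y=\varepsilon_0/(\sqrt{2\kappa}\,M_{k-1})$, so that $Y\ge4$. By (5) and the triangle inequality in the $H^{-1}$-norm,

$$\|r_0\|\,\|x_k-x_0\|\ge\kappa\|r_0\|^2(Y-\sqrt2)^2.$$

Therefore

$$\|b-Ax_k\|\ge\frac{\|x_k-x_0\|}{\kappa}-\|r_0\|\ge\big((Y-\sqrt2)^2-1\big)\|r_0\|\ge\frac{Y^2}4\|r_0\|.$$

The second inequality of the theorem is the Chebyshev bound on $M_{k-1}$. ∎

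The growing term is quadratic in the error. It is therefore invisible to a first order expansion about the exact run. It provides a mechanism for the rising residuals reported in [4], although the theorem does not describe a run with errors in every step.

## 3 The delay line BiCGStab method

### 3.1 The bordered matrix

Fix a depth $L\ge1$. Choose real polynomials $T_0=1,T_1,\dots,T_L$ with

$$\lambda T_a=\theta_aT_{a+1}+\eta_aT_a+\zeta_aT_{a-1},\qquad\theta_a\ne0,\qquad T_{-1}=0,\tag{6}$$

such that $T:=T_L$ satisfies $T(0)=1$. Put $\Theta=\max_a\|T_a(A)\|$. Natural choices are the following.

- If $A$ is symmetric positive definite, take the residual polynomials of Chebyshev iteration. Then $\Theta=1$.
- If $A$ is symmetric and $L$ is even, take the Chebyshev polynomials of $[-1,1]$ and adjust the sign of the last one. Then $\Theta=1$.
- If $\|I-\theta A\|\le1$ for some $\theta\neq0$, take $T_a=(1-\theta\lambda)^a$. Then $\Theta=1$.
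- For any $A$, the choice $T_a=(1-\lambda/L)^a$ gives $\Theta<3$.

Let $Z$ be the $L\times L$ tridiagonal matrix whose row $a$ holds $\zeta_a,\eta_a,\theta_a$, with $\eta_a$ on the diagonal. Expanding the determinant gives $\det(\lambda I-Z)=\theta_0\cdots\theta_{L-1}T(\lambda)$. So $Z$ is invertible and $T(Z)=0$.

Let $S\in\mathbb R^{\nu\times N}$ be a sketching matrix. It may, for example, have one entry $\pm1$ per column, so that it is applied in one pass over a vector. Let $C$ consist of the row $g^T$ followed by the rows of $S$. Computing $Cv$ for a distributed vector $v$ takes one global reduction of $\nu+1$ numbers.

An *extended vector* has the form

$$\hat v=(v;\,v^{[0]},\dots,v^{[L-1]}).$$

Its *long part* $v\in\mathbb R^N$ is distributed. Its *blocks* $v^{[a]}\in\mathbb R^{\nu+1}$ are replicated on all processors. With the conventions $v^{[L]}=Cv$ and $v^{[-1]}=0$, define $\hat A\hat v$ to have long part $Av$ and blocks

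$$(\hat A\hat v)^{[a]}=\theta_av^{[a+1]}+\eta_av^{[a]}+\zeta_av^{[a-1]},\qquad0\le a<L.\tag{7}$$

The matrix $\hat A$ is block triangular with diagonal blocks $A$ and $Z\otimes I$.

Both forms read only block 0. The value $\ell(\hat v)$ is the first entry of $v^{[0]}$, and $\langle\hat u,\hat v\rangle$ is the dot product of the remaining $\nu$ entries of $u^{[0]}$ and $v^{[0]}$.

**Algorithm 2 (dl-BiCGStab).** Given an initial guess $x_{\rm in}$, put $u_0=b-Ax_{\rm in}$.

1. Compute $u_a=T_a(A)u_0$ for $a\le L$ by (6). Compute $x_0=x_{\rm in}+U_L(A)u_0$, where $U_a=(T_a(0)-T_a)/\lambda$.
2. Set $\hat r_0=(b-Ax_0;\ Cu_0,\dots,Cu_{L-1})$.
3. Run Algorithm 1 for $\hat A$, $\hat r_0$, $\ell$ and $\langle\cdot,\cdot\rangle$. Update $x_i$ with the long parts only.

The vector $x_0$ costs no further products, because (6) implies $\theta_aU_{a+1}+\eta_aU_a+\zeta_aU_{a-1}=-T_a$. Since $T(0)=1$, we have $b-Ax_0=T(A)u_0$ in exact arithmetic.

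### 3.2 Overlap, equivalence and the residual gap

**Theorem 3.** *For every nonsingular $A$ and every $L\ge1$, Algorithm 2 has the following properties as long as it does not break down.*

*(i) Its operations can be ordered so that every reduction starts together with a product and is first used after that product and the next $L-1$ are complete. The work on long vectors in one iteration consists of the two products and six axpys of classic BiCGStab and two applications of $C$. The blocks need $O(L(\nu+1))$ storage and work per iteration. The start-up costs $L+1$ extra products.*

*(ii) In exact arithmetic, $b-Ax_k=T(A)r_k^S$. Here $r_k^S$ is the residual of BiCGStab for $A$, started from $x_{\rm in}$, with shadow residual $g$ and inner product $(Su)^T(Sv)$. The coefficients $\alpha_k,\beta_k$ are those of classic BiCGStab.*

*(iii) In floating point arithmetic, with a fixed summation order in the reductions, the schedule in (i) produces the same bits as a blocking execution of Algorithm 1 for $\hat A$. The spectrum of $\hat A$ consists of $\Lambda$ and the zeros of $T$.*

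*(iv) The residual gap of the long parts satisfies (3), where $\Delta_0$ is the error of one explicit residual evaluation. This remains true under arbitrary errors in the blocks and in the reductions.*

*Proof.* (i) Number the products in step 1 by $1-L,\dots,0$, and those in step 3 by $1,2,\dots$. The residual evaluation in step 2 is not counted, since it only lengthens the overlap. Let $\gamma_j$ be $C$ applied to the long input of product $j$, and start this reduction together with product $j$. In particular $\gamma_{a+1-L}=Cu_a$ for $0\le a<L$.

Say that a vector or scalar has *stage* $n$ if a blocking execution forms it after product $n$ and before product $n+1$. We claim that

$$\text{block $a$ of a vector of stage $n$ can be computed from the }\gamma_j\text{ with } j\le n-L+1+a.\tag{8}$$

We argue by induction along the blocking execution.

- The claim holds for $\hat r_0=\hat p_0$, which has stage 0.
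- Let $\hat v$ be the input of product $n$. It has stage $n-1$, and $v^{[L]}=\gamma_n$ agrees with (8) for $a=L$. By (7), block $a$ of $\hat A\hat v$ involves only blocks of $\hat v$ with index at most $a+1$. It therefore needs only $j\le(n-1)-L+1+(a+1)$, as claimed.
- A scalar of stage $n$ is a function of block 0 of vectors already formed. It needs only $j\le n-L+1$.
- Linear combinations with such scalars consequently preserve (8).

The schedule is now as follows. After product $n\ge0$, wait for $\gamma_{n-L+1}$. Then, for $a=L-1,\dots,0$, compute block $a$ of the vectors of stage $n-a$, skipping negative stages. For $a=0$ this includes the scalars of stage $n$. Finally form the long parts of stage $n$ and start product $n+1$.

In this sweep, block $a+1$ of stage $n-a-1$ has just been computed. For $a=L-1$ it is $\gamma_{n-L+1}$ itself. All other blocks that are needed belong to the current sweep or to the two preceding ones, and the scalars of the last $L$ stages are kept in a queue. This gives the stated work and storage. The reduction $\gamma_j$ is first used after product $j+L-1$.

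(ii) Define

$$Ju=\big(T(A)u;\ CT_0(A)u,\dots,CT_{L-1}(A)u\big).$$

Equations (6) and (7) give $\hat AJ=JA$. Since $T_0=1$, we also have $\ell(Ju)=g^Tu$ and $\langle Ju,Jv\rangle=(Su)^T(Sv)$. Moreover $\hat r_0=Ju_0$. By induction, every extended vector in step 3 is the image under $J$ of the corresponding vector of the run for $A$, and the two runs have the same scalars.

The long part of $\hat r_k$ is therefore $T(A)r_k^S$. It equals $b-Ax_k$, because the long parts satisfy the recurrences of Algorithm 1 for $A$. The functional $\mathcal L$ is that of classic BiCGStab, so the $\alpha_k$ and $\beta_k$ agree.

(iii) The schedule performs each operation of the blocking execution once, with the same operands. The statement on the spectrum follows from the block triangular form.

(iv) The blocks influence the long parts only through the scalars. Apply Lemma 1. ∎

Bordering does not bring the exact run much closer to a Lanczos breakdown. The usual indicator for this is the relative size of the shadow products [16]. From the definition of $J$,

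$$\frac{|\ell(Ju)|}{\|Ju\|}\ \ge\ \frac{1}{\Theta\sqrt{1+L\|C\|^2}}\cdot\frac{|g^Tu|}{\|u\|}.$$

The scalings of $g$ and $S$ are arbitrary, so we may take $\|g\|=1$ and $\|C\|^2\le2$. For bounded $\Theta$ the loss is then $O(\sqrt L)$.

### 3.3 The Euclidean minimization and other methods

The sketch is used only for $\omega_i$, and can be omitted if these values are prescribed. It can also be avoided by storing more vectors.

**Corollary 4.** *With $O(L)$ additional long vectors and $O(L^2)$ dot products per reduction, each reduction can be overlapped with $L$ products in such a way that all three coefficients $\alpha_k,\beta_k,\omega_k$ are those of classic BiCGStab in exact arithmetic. The residuals are then $T(A)$ times the classic ones. There are still two products per iteration, and the gap still satisfies (3).*

*Proof.* Take $C=I$, with $\ell(\hat v)=g^Tv^{[0]}$ and the Euclidean inner product on block 0. Store the blocks as distributed vectors and update them at once, which requires only axpys.

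Together with product $n$, start the reduction for the Gram matrix of $g$ and of blocks $0,\dots,L$ of the boundedly many extended vectors then in use. During the start-up, use the $u_a$ computed so far.

By (7), block 0 of each vector formed up to stage $n+L-1$ is a linear combination of these blocks. Its coordinates are obtained by running the same recurrences on coordinate vectors. The Gram matrix therefore determines the scalars of stage $n+L-1$. The proofs of (ii) and (iv) apply unchanged. ∎

The dependency argument (8) and the intertwining relation $\hat AJ=JA$ use only that the scalars are functions of vectors $Cv$. They apply to every Krylov method with this property. For CGS [18] one can take $C=g^T$, and the residuals are exactly $T(A)$ times the classic ones.

For a right preconditioner $M$, replace $A$ by $AM^{-1}$ in the construction. Updating $x_i$ with the computed vectors $M^{-1}p_i$ and $M^{-1}q_i$ preserves the gap identity in the proof of Lemma 1.

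In these terms, p-BiCGStab has $L=1$, $C=I$ and $T(\lambda)=\lambda$, and it attaches the iterate to block 0. It cannot attach the iterate to the leading vector, because $T(0)=0$.

## 4 Comparison of the two pipelines after an error

Theorem 3(iv) controls the gap, but errors in the delay line also change the coefficients. We now show that an initial error of this kind does not destroy convergence.

In this section $A=V\operatorname{diag}(\lambda_j)V^{-1}$ is diagonalizable over $\mathbb C$, and $\kappa_V=\|V\|\|V^{-1}\|$. The shadow residual $g$ is a standard Gaussian vector. For $n\ge1$ and $0<\delta<1$ put

$$\Gamma=\frac{96(n+1)^3}{\delta},\qquad \xi=2\sqrt{\frac{n+1}{\delta}},\qquad B=\kappa\,\kappa_V^2\,\Gamma\,\xi.\tag{9}$$

These quantities do not depend on $N$.

### 4.1 BiCG polynomials for a Gaussian shadow residual

The first lemma uses the Gaussian rotation argument of Maurey and Pisier [14].

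**Lemma 5.** *If $\Phi$ is a nonzero real polynomial on $\mathbb R^N$ of degree at most $q\ge1$, then for all $t>0$*

$$\mathbb P\big(\|\nabla\Phi(g)\|>t\,|\Phi(g)|\big)\le 12q^2/t.$$

*Proof.* Let $g'$ be an independent copy of $g$, and put $F(\phi)=\Phi(g\cos\phi+g'\sin\phi)$. By rotation invariance, the law of $(F(\phi),F'(\phi))$ does not depend on $\phi$.

Almost surely, $F$ is a nonzero multiple of $e^{-iq\phi}\prod_j(e^{i\phi}-c_j)$, with at most $2q$ factors. For $0<\rho<1$, the fraction of angles with $|e^{i\phi}-c_j|<\rho$ is at most $\rho/2$ for each $j$. Outside a fraction $q\rho$ of the angles we therefore have

$$|F'/F|\le q+2q/\rho\le3q/\rho.$$

Averaging over $\phi$ gives $\mathbb P\big(|g'^T\nabla\Phi(g)|>u|\Phi(g)|\big)\le3q^2/u$ for $u>3q$, and this is trivial for smaller $u$. Given $g$, we have $|g'^T\nabla\Phi|\ge\|\nabla\Phi\|/2$ with probability at least $1/2$. Take $u=t/2$. ∎

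**Lemma 6.** *Let $v$ have grade larger than $n$. Let $T$ be a real polynomial of degree $L\ge0$ with $T(0)=1$. Let $\mathcal G$ be a fixed real linear functional on Laurent polynomials that vanishes on all multiples of $T$. Put*

$$\mathcal L(f)=g^Tf(A)v+\mathcal G(f),\qquad E_k=\mathcal L(P_k^2/\lambda).$$

*Almost surely $D_k^{(j)}\ne0$ for $k\le n+1$ and $j\in\{-1,0,1\}$. With probability at least $1-\delta$, the following bounds hold for all $L\le k\le n$ and all functions $h$ on $\Lambda$:*

$$\|h(A)P_k(A)v\|\le B\,\|h\|_\Lambda\|T\|_\Lambda M_{k-L}\|v\|,\tag{10}$$

$$|E_k|\le\xi\kappa B\,\|T\|_\Lambda^2M_{k-L}^2\|v\|.\tag{11}$$

*If $\mathcal G=0$, then on the same event $|P_k'(0)|\le B$.*

*Proof.* **The determinants.** Each $D_k^{(j)}$ is a polynomial in $g$. Its part of degree $k$ is $\det[g^TA^{a+c+j}v]$. The vectors $A^jv,\dots,A^{j+k-1}v$ are independent, so some $g$ has inner products $0,\dots,0,1$ with them. For that $g$ the determinant is $\pm1$. Hence $D_k^{(j)}$ is a nonzero polynomial and is almost surely nonzero.

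Apply Lemma 5 with $t=\Gamma/2$. With probability at least $1-\delta/2$,

$$\|\nabla D\|\le\tfrac12\Gamma|D|\qquad\text{for all }D=D_{k+1}^{(-1)}\text{ and }D=D_k^{(1)},\quad k\le n.\tag{12}$$

The space $\mathcal K=\operatorname{span}\{A^jv:-1\le j\le2n-1\}$ is fixed and has dimension at most $2n+1$. By Markov's inequality, with probability at least $1-\delta/2$,

$$|g^Tu|\le\xi\|u\|\qquad\text{for all }u\in\mathcal K.\tag{13}$$

Assume (12) and (13) from now on.

**A lower bound for $|E_k|$.** In the basis $P_k,\lambda,\dots,\lambda^k$, the bilinear form $\mathcal L(f_1f_2/\lambda)$ is block diagonal by (2). The change of basis from the monomials has determinant one, so

$$E_k=D_{k+1}^{(-1)}/D_k^{(1)}.\tag{14}$$

Differentiate $E_k=\mathcal L(P_k^2/\lambda)$ with respect to $g$. A derivative of $P_k$ is $\lambda$ times a polynomial of degree below $k$, and contributes nothing by (2). Thus $\nabla E_k=A^{-1}P_k(A)^2v$. From (12), (14) and $\|A\|=1$ we obtain

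$$\|P_k(A)^2v\|\le\|\nabla E_k\|\le\Gamma|E_k|.\tag{15}$$

**An upper bound for $|E_k|$.** Let $f$ be $T$ times a real polynomial attaining $M_{k-L}$. Then $(P_k-f)/\lambda$ is a polynomial of degree below $k$, so $E_k=\mathcal L(P_kf/\lambda)$. The functional $\mathcal G$ vanishes on $P_kf/\lambda$. By (13),

$$|E_k|\le\xi\,\|A^{-1}f(A)P_k(A)v\|.\tag{16}$$

**Combination.** Put $c=V^{-1}v$ and $\sigma^2=\sum_j|P_k(\lambda_j)c_j|^2$. The Cauchy–Schwarz inequality, followed by (15) and (16), gives

$$\sigma^2\le\|c\|\,\|V^{-1}P_k(A)^2v\|\le\|c\|\,\|V^{-1}\|\,\Gamma\xi\,\|V\|\,\kappa\,\|f\|_\Lambda\,\sigma.$$

Since $\|h(A)P_k(A)v\|\le\|V\|\|h\|_\Lambda\sigma$, this proves (10). Inserting (10) with $h=f/\lambda$ into (16) proves (11).

Finally let $\mathcal G=0$. The determinant formula for orthogonal polynomials reads

$$D_k^{(1)}(g)\,P_k(z)=\det\big[g^T(A-zI)A^{a+c}v\big]=D_k^{(1)}(g-zA^{-T}g).$$

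Hence $P_k'(0)=-g^TA^{-1}\nabla D_k^{(1)}/D_k^{(1)}$. The vector $A^{-1}\nabla D_k^{(1)}$ lies in $\mathcal K$, so (12) and (13) give $|P_k'(0)|\le\xi\kappa\Gamma\le B$. ∎

### 4.2 Divergence of one pipeline and convergence of the other

**Theorem 7.** *Let $A$ be diagonalizable and let $g$ be Gaussian. Assume that the errors below do not depend on $g$, and that all other operations are exact. The $\omega_i$ may be any nonzero numbers.*

*(a) Start p-BiCGStab from (4) with $0<\|d\|\le\|r_0\|/2$, and let $n$ be smaller than the grade of $r_0-d$. With probability at least $1-\delta$, for every $1\le k\le n$ reached without breakdown,*

$$\frac{\|b-Ax_k\|}{\|r_0\|}\ \ge\ \frac{1}{\Pi\,M_{k-1}^2}\,\frac{\|d\|^2}{\|r_0\|^2}-\Pi,$$

*where $\Pi$ is a fixed polynomial in $n$, $\kappa$, $\kappa_V$ and $1/\delta$.*

*(b) Start dl-BiCGStab with arbitrary errors in the blocks of $\hat r_0$, and let $n$ be smaller than the grade of $u_0$. Almost surely the first $n$ iterations do not break down. With probability at least $1-\delta$, for all $L\le k\le n$,*

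$$\frac{\|b-Ax_k\|}{\|u_0\|}\ \le\ B\,\|T\|_\Lambda^2\,\|Q_k\|_\Lambda\,M_{k-L}.$$

*The bound does not depend on the size of the errors.*

*Proof.* (b) The errors lie in the invariant subspace of extended vectors with long part zero. On this subspace $\hat A$ acts as $Z\otimes I$. Let $\vartheta\in\mathbb R^L$ collect the errors in the first entries of the blocks. Then

$$\mathcal L(f)=g^Tf(A)u_0+\mathbf e_0^Tf(Z)\vartheta.$$

The second term is defined on Laurent polynomials because $Z$ is invertible. It vanishes on multiples of $T$ because $T(Z)=0$. So Lemma 6 applies with $v=u_0$, and it excludes breakdown.

By (1), the long part of $\hat r_k$ is $Q_k(A)P_k(A)T(A)u_0$, and this equals $b-Ax_k$. Apply (10) with $h=TQ_k$.

(a) Put $v=r_0-d$. Apply Lemma 6 with $T=1$ and $\mathcal G=0$, once to $v$ and once to $A^2v$. Let $P_k$ and $E_k$ now refer to $v$, and let $\tilde E_k$ refer to $A^2v$. The matrix $H$ is almost surely invertible. Expanding (5) gives

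$$g^T(x_k-x_0)=m^TH^{-1}m+2\tau\,\mathbf e_0^TH^{-1}m+\tau^2\,\mathbf e_0^TH^{-1}\mathbf e_0.$$

The vector $H^{-1}m$ holds the coefficients of $(1-P_k)/\lambda$. Therefore

$$m^TH^{-1}m=g^TA^{-1}v-E_k,\qquad \mathbf e_0^TH^{-1}m=-P_k'(0).$$

By Cramer's rule and (14), $\mathbf e_0^TH^{-1}\mathbf e_0=1/\tilde E_{k-1}$. Lemma 6, (13) and $M_k\le1$ now yield

$$|g^T(x_k-x_0)|\ge\frac{\tau^2}{\xi\kappa B\,M_{k-1}^2\|v\|}-2\xi\kappa B\|v\|-2B|\tau|$$

with probability at least $1-2\delta$.

With probability at least $1-2\delta$ we have $\delta\|d\|\le|\tau|\le\|d\|/\sqrt\delta$. All vectors $x_k-x_0$ lie in the fixed space spanned by $d$ and $v,\dots,A^{2n-1}v$. With probability at least $1-\delta$, this implies $|g^T(x_k-x_0)|\le\xi\|x_k-x_0\|$ for all $k\le n$.

Finally, $\|v\|\le2\|r_0\|$ and $\|b-Ax_k\|\ge\|x_k-x_0\|/\kappa-\|r_0\|$. Combine these estimates and replace $\delta$ by $\delta/5$. ∎

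The factor $\|Q_k\|_\Lambda$ in (b) can be controlled with rough spectral information.

- If all eigenvalues have positive real part, project each computed $\omega_i$ onto a closed subinterval of $\big(0,\,2\min_\Lambda\operatorname{Re}(1/\lambda)\big]$. Then $\|Q_k\|_\Lambda\le1$.
- If the spectrum is real and indefinite, the values $\omega_i=(-1)^i$ give $\|Q_k\|_\Lambda\le2$.

In both cases, if $\|T\|_\Lambda\le1$, the residual of dl-BiCGStab is at most $2BM_{k-L}\|u_0\|$. The method reaches this bound after $2k+L+1$ products. It never waits for a reduction whose latency is at most that of $L$ products.

## 5 Conclusions

Propagation of local errors into the residual gap is not an inherent cost of hiding communication in BiCGStab. If the residuals may carry a fixed polynomial factor, reductions can be overlapped with any number of products while the long vectors keep their classic recurrences. With a sketched minimization, the pipeline consists of short replicated vectors only, and the computed run is a blocking BiCGStab run for a bordered matrix.

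Both pipelines add eigenvalues to the problem. In p-BiCGStab the added eigenvalue is zero. Under the hypotheses of Theorems 2 and 7a, one initial error then leads to breakdown or divergence. In dl-BiCGStab the added eigenvalues are the zeros of $T$. Under the hypotheses of Theorem 7b, an initial error in the delay line delays the convergence bound by $L$ iterations.

The gap bound covers all rounding errors, but it depends on the size of the computed iterates, as the classic bound does. The convergence and divergence theorems cover errors in the initial auxiliary data only. We have not proved that the recursive residual converges when errors occur in every step. In particular, zeros of $T$ far from the spectrum are allowed by our theorems but may be harmful in that setting. No numerical experiments are reported, and the practical choice of $T$ and $S$ remains to be studied.
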